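# Optimizing Value of Information in the Worst Case: Near-Optimal Diagnosis without Hypothesis Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

A troubleshooting agent should reach the diagnosis it would make after all $n$ noisy tests, while paying for as few of them as possible. We study the worst-case cost of this task in a naive Bayes model with $m$ root-causes. Methods based on submodular surrogates need exponentially many hypotheses, and known polynomial-time techniques lose a factor linear in $m$ or $n$.

We give a polynomial-time randomized policy that always returns the Bayes-optimal diagnosis. On *every* outcome vector, its expected cost is within a factor $O(\log^2 m\,(b+\log mn))$ of the optimal worst-case cost, where $b$ is the bit length of a conditional probability. The result extends to all multiclass linear classifiers. It even holds against a smaller benchmark, the optimal cost under the hardest known product distribution. For these classifiers, independent noise is therefore nearly as costly as an adversary. Combined with posterior sampling, the policy learns an unknown model with polynomial regret and keeps its cost guarantee in every session.

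## 1 INTRODUCTION

The value of information (VoI) of a set of tests is the utility of the best decision that their outcomes support [13]. In troubleshooting, an agent asks about symptoms and then names a root-cause. It has collected all the available value once no further answer could change its diagnosis. Reaching this point cheaply is an instance of *decision region determination* (DRD) [3, 14], in which a *hypothesis* is a complete vector of test outcomes.

**Worst-case optimization of VoI.** Chen, Renders, Haghir Chehreghani and Krause [4] pose DRD for naive Bayes models, under both expected and worst-case cost. They enumerate hypotheses of total probability $1-\eta$ and run the EC² algorithm [10] on them. Their worst-case approximation factor is $2\ln(1/\tilde p_{\min})+1$, with failure probability $\eta$, where $\tilde p_{\min}$ is the least normalized probability of an enumerated hypothesis. This bound sets the session budget of their online algorithm. Worst-case cost matters particularly in that setting, because a learner plans with one model and receives outcomes from another.

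Adaptivity can help greatly even in the worst case. Place the root-causes at the leaves of a complete binary tree, with a uniform prior. Let the test at each internal node point toward the root-cause with probability $0.9$ if it lies below that node, and be a fair coin otherwise. Then $\log_2 m$ of the $m-1$ tests always determine the optimal diagnosis.

**Limitations of existing methods.** If the conditional probabilities are bounded away from $0$ and $1$, every hypothesis has probability $e^{-\Omega(n)}$. Enumeration then takes exponential time, and the factor above is $\Omega(n)$. Performing tests in order of increasing cost already gives a factor of $n$.

One can avoid enumeration by combining the submodular goal functions of [6] with the worst-case greedy rule of [11]. This requires a disjunction over all diagnoses. It gives a factor $O(m\log(mW))$ for integer scores of total magnitude $W$. We know of no earlier polynomial-time guarantee that is sublinear in both $m$ and $n$. In the application of [4], both are about a thousand.

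**Our contribution.** First, we give a polynomial-time randomized policy whose approximation factor is polylogarithmic when the conditional probabilities have logarithmic bit length (Theorem 2). It never errs, and its cost bound holds separately for every hypothesis. The bound therefore survives misspecification of the model and arbitrary correlations between tests.

Second, we identify nearly least favorable priors. By Yao's principle [20], the optimal worst-case cost of a randomized policy equals the optimal expected cost under some prior, which may be highly correlated. For linear classifiers, we show that a prior with independent tests is nearly as hard (Corollary 3). A logarithmic loss in this comparison is unavoidable.

Third, we use the policy for online learning (Theorem 4). The regret bound of [4] grows with the number of belief states and contains a term linear in the number of sessions. Ours is polynomial in $m$ and $n$ and has no linear term.

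## 2 VALUE OF INFORMATION AND LINEAR DECISION RULES

**Diagnosis as a DRD problem.** The hidden state $Y\in[m]$, with $m\ge2$, has a positive rational prior. Test $i\in[n]$ has a rational cost $c_i>0$ and an outcome $X_i\in\{0,1\}$. We write $c(T)=\sum_{i\in T}c_i$. Outcomes are independent given $Y$, with conditional probability table (CPT) $\theta_{iy}=\mathbb P[X_i=1\mid Y=y]$.

We call the CPT a *$b$-bit table* if every entry is a fraction in $(0,1)$ with denominator at most $2^b$. Every $x\in\{0,1\}^n$ is then a possible hypothesis. A correct diagnosis has utility $1$ and an incorrect one has utility $0$. The optimal decision is
$$f(x)=\arg\max_y\ \mathbb P[Y=y,X=x].$$
Ties go to the smallest index, so the decision regions are disjoint, as in [4]. A policy is *feasible* if it stops only when $f$ is constant on the hypotheses consistent with its observations.

**Linear decision rules.** More generally, suppose we are given integer scores
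$$s_j(x)=a_{j0}+\sum_{i=1}^n a_{ji}x_i,\qquad f(x)=\arg\max_{j\in[m]}s_j(x),$$
with the same tie-breaking. The *dynamic range* $\kappa$ is the ratio of the largest to the smallest nonzero value of $|a_{ji}-a_{ki}|$, over $i\ge1$ and $j,k\in[m]$. The constant terms are unrestricted.

The stopping condition is easy to check: for each pair $j,k$, minimize $s_k-s_j$ over the unobserved coordinates. We assume that $f$ is not constant, since otherwise no test is needed.

**Lemma 1.** *For a $b$-bit table, the optimal diagnosis is a linear decision rule with $\log\kappa=O(b)$. Its scores can be computed in polynomial time.*

**Three benchmarks.** Let $\mathrm{cost}(\pi,x)$ be the cost of policy $\pi$ on hypothesis $x$. Minimizing over feasible policies, define
$$
\begin{aligned}
\mathrm{OPT}_{wc}&=\min_{\pi\text{ deterministic}}\ \max_x\ \mathrm{cost}(\pi,x),\\
\mathrm{OPT}_{rand}&=\min_{\pi\text{ randomized}}\ \max_x\ \mathbb E[\mathrm{cost}(\pi,x)],\\
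\mathrm{OPT}_{prod}&=\max_{Q}\ \min_\pi\ \mathbb E_{X\sim Q}[\mathrm{cost}(\pi,X)].
\end{aligned}
$$
Here $Q$ ranges over product distributions on $\{0,1\}^n$, including point masses. Clearly
$$\mathrm{OPT}_{prod}\le\mathrm{OPT}_{rand}\le\mathrm{OPT}_{wc}.$$
We compete with the smallest of the three.

## 3 EFFICIENT OPTIMIZATION OF VOI VIA RANDOM PROBING

Our policy tracks the best score that each decision can still reach, which we call its *ceiling*. If the true decision has a low ceiling, then the unobserved outcomes must contain evidence against the decisions above it. The difficulty is to find this evidence without knowing how it is distributed.

We show that some of it can always be found at a good rate. Otherwise, independent noise could hide the evidence from every policy, contradicting the value of $\mathrm{OPT}_{prod}$. It follows that the true decision rarely has one of the lowest ceilings, and we can discard decisions that often do.

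### 3.1 CHOOSING THE NEXT TEST

We first replace $s_j$ by $ms_j-j$, which removes ties. We then rescale all scores so that every nonzero $|a_{ji}-a_{ki}|$ with $i\ge1$ lies in $[1,\kappa]$.

Let $U$ be the set of tests whose outcomes are unknown. Fix a budget $B$, and suppose for now that $B/n\le c_i\le B$ for all $i\in U$.

**Ceilings.** A *center* is a vector $\gamma$ with $\gamma_i\in\{a_{1i},\dots,a_{mi}\}$ for each test $i$. The centered scores $\tilde s_j(x)=s_j(x)-\gamma\cdot x$ define the same rule $f$. For each decision $j$ we define the following.

- Its *ceiling* $r_j$ is the maximum of $\tilde s_j$ over consistent hypotheses.
- Its *weight* on test $i$ is $w_{ji}=|a_{ji}-\gamma_i|\in\{0\}\cup[1,\kappa]$. We write $w_j(S)=\sum_{i\in S}w_{ji}$.
- Its *bad outcome* on test $i$ is $v_{ji}=\mathbf 1[a_{ji}<\gamma_i]$. Observing this outcome lowers $r_j$ by $w_{ji}$. The other outcome leaves $r_j$ unchanged.
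- Its *core* $F_j$ is the shortest prefix of $U$, in decreasing order of $w_{ji}/c_i$, that costs at least $B$. If $c(U)<B$, then $F_j=U$.

Thus $c(F_j)\le2B$, and $w_j(T)\le w_j(F_j)$ whenever $T\subseteq U$ and $c(T)\le B$. Different decisions have different ceilings, because before rescaling every value of $\tilde s_j$ is congruent to $-j$ modulo $m$.

**Drops.** Given a *level* $\lambda$, the *gap* of $j$ is $g_j=r_j-\lambda$. When $g_j>0$, put $\rho_{ji}=\min\{1,w_{ji}/g_j\}$. Given a *target distribution* $p$ on decisions with positive gap, define
$$\delta(i,v)=\sum_l p_l\,\rho_{li}\,\mathbf 1[v=v_{li}],\qquad \delta^+(i,v)=\delta(i,v)+\frac{c_i}{B}.$$
The *drop* $\delta(i,v)\in[0,1]$ measures how far outcome $v$ moves the targets toward the level.

Let $\Lambda=80\lceil6+\ln(8m)\rceil$. A decision $j\in[m]$ is *exposed* if
$$g_j>0,\qquad w_j(U\setminus F_j)\le6g_j,\qquad \sum_{i\in U}\frac{c_i\,\rho_{ji}}{\delta^+(i,v_{ji})}\le\Lambda B.\tag{1}$$

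> **Algorithm 1: Probe$(\gamma,\lambda,p)$**
>
> 1. If some $i\in U$ has $\min_v\delta(i,v)>c_i/(40B)$, choose one such test and perform it with probability $B/(nc_i)$.
> 2. Otherwise, if there is an exposed decision, choose one, $j$. Perform at most one test, selecting $i\in U$ with probability $\rho_{ji}\big/\big(n\Lambda\,\delta^+(i,v_{ji})\big)$.
> 3. Return the drop of the observed outcome, evaluated before updating the ceilings. Return $0$ if no test was performed.

By (1), a call has expected cost at most $B/n$. Since $c_i\ge B/n$, the probabilities in line 2 sum to at most $1$.

### 3.2 ITERATIVE FILTERING OF DECISIONS

Algorithm 2 keeps a set $A$ of candidates and centers the scores at their median. It places the level at a distance $\Delta$ below the lower quartile of their ceilings. The right distance depends on the unknown hypothesis, so $\Delta$ grows when drops are observed and otherwise decays slowly.

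For $\eta\in(0,1/4]$, set
$$L=\Big\lceil\log_2\frac{mn\kappa}{\eta}\Big\rceil+3,\qquad \mu=\frac1{2n\Lambda},\qquad \nu=\frac{\mu}{100},\qquad M=\frac{2\cdot10^6L}{\mu}.$$

> **Algorithm 2: Attempt$(B)$**
>
> 1. Perform every remaining test with $c_i<B/n$. For this attempt, treat every remaining test with $c_i>B$ as having known outcome $0$. Set $A\leftarrow[m]$.
> 2. *Filtering.* While $|A|\ge4$, run the following *stage*.
>    - Let $\gamma_i$ be the lower median of $(a_{ji})_{j\in A}$, for each $i$. Set $z\leftarrow0$.
>    - Repeat for $M$ steps:
>      - Let $A^-$ consist of the $\lfloor|A|/4\rfloor$ members of $A$ with the lowest ceilings.
>      - Set $\bar r\leftarrow\max_{j\in A^-}r_j$ and $\Delta\leftarrow\max\{0,2^{\lfloor z\rfloor}-1\}$.
>      - Set $H\leftarrow\text{Probe}(\gamma,\ \bar r-\Delta,\ \text{uniform on }A\setminus A^-)$.
>      - Set $z\leftarrow z+H-\nu\,\mathbf 1[z>0]$.
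>    - Delete from $A$ every decision that was in $A^-$ in at least $M/14$ steps.
> 3. *Confirmation.* For each $k\in A$, set $\gamma_i\leftarrow a_{ki}$ for all $i$ and $\lambda\leftarrow a_{k0}$. While some gap is positive, and at most $M$ times, call Probe with $p_l\propto(g_l+1)\mathbf 1[g_l>0]$.

Since $|A^-|\ge|A|/7$, averaging shows that each stage deletes at least $|A|/14$ candidates. An attempt therefore makes at most $N=(\lceil14\ln m\rceil+3)M$ calls to Probe.

The policy $\pi_\eta$ runs attempts with $B=c_{\min},2c_{\min},4c_{\min},\dots$, where $c_{\min}=\min_ic_i$. It abandons an attempt if the next test would take that attempt's cost above $KB$, where
$$K=1+2N/n+L=O(L\log^2m).$$
It stops as soon as the outcomes it has actually observed determine $f$.

### 3.3 UPPER BOUNDS ON THE COST

**Theorem 2.** *For every linear decision rule, $\pi_\eta$ is feasible and runs in time polynomial in the input length and $\log(1/\eta)$. There is a factor*
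$$\alpha=O\Big(\log^2m\cdot\log\frac{mn\kappa}{\eta}\Big)$$
*such that, for every hypothesis $x$,*
$$\mathbb E[\mathrm{cost}(\pi_\eta,x)]\le\alpha\,\mathrm{OPT}_{prod},\qquad \mathbb P\big[\mathrm{cost}(\pi_\eta,x)>\alpha\,\mathrm{OPT}_{prod}\big]\le\eta.$$
*For diagnosis with a $b$-bit table, $\alpha=O(\log^2m\,(b+\log(mn/\eta)))$.*

All proofs are in the appendix. Under a hard budget of $\alpha\,\mathrm{OPT}_{wc}$, the policy finds the optimal decision with probability at least $1-\eta$. This has the form of the worst-case guarantee in [4]. Here, however, the probability is only over the policy's own coins, and no hypothesis is excluded.

Taking $\eta=1/4$ gives a structural consequence.

**Corollary 3.** *Every linear decision rule satisfies*
$$\mathrm{OPT}_{prod}\le\mathrm{OPT}_{rand}\le O\big(\log^2m\cdot\log(mn\kappa)\big)\,\mathrm{OPT}_{prod}.$$

Appendix C shows that this ratio can be $\Omega(\log m)$, even when $\kappa=1$. It also shows that some restriction on the utility is necessary: with the "give-up" option of [4], achieving any finite factor is NP-hard.

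## 4 ONLINE LEARNING FOR OPTIMIZING VOI

Suppose now that the true CPT $\theta^*$ is drawn from a known prior over $b$-bit tables, such as a discretized Beta prior. As in [4], the distribution of $Y$ is known and the root-cause is revealed after each session.

> **Algorithm 3: Online diagnosis**
>
> For each session $\ell=1,\dots,k$:
> 1. Draw $\theta^\ell$ from the posterior.
> 2. Run $\pi_{1/4}$ for the diagnosis rule of $\theta^\ell$, and output its decision $d_\ell$.
> 3. Observe $y_\ell$ and update the posterior.

### 4.1 ONLINE REGRET BOUND

Let $V(\theta)$ be the probability of a correct diagnosis when $\theta$ is known and all tests are observed. Define
$$\mathrm{Regret}(k)=\sum_{\ell=1}^k\big(V(\theta^*)-\mathbf 1[d_\ell=y_\ell]\big).$$

**Theorem 4.** *Scale the costs so that $c_{\min}\ge1$. Let $\alpha=O(\log^2m\,(b+\log mn))$ be the factor of Theorem 2, and put $\tau=\alpha\,\mathbb E[\mathrm{OPT}_{wc}(\theta^*)]$. Given its posterior sample, each session of Algorithm 3 runs in polynomial time. Every session has expected cost at most $\tau$, and*
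$$\mathbb E[\mathrm{Regret}(k)]\le1+6\sqrt{mnk\tau\ln(2mnk)}.$$

The regret analysis follows Russo and Van Roy [18]. Theorem 2 supplies an efficient planner whose cost stays bounded when $\theta^\ell$ is far from $\theta^*$.

## 5 RELATED WORK

**Explicit hypothesis spaces.** Submodular surrogates [3, 10, 14] work with a list of hypotheses. For disjoint regions, Cicalese, Laber and Saettler [5] approximate worst-case and expected cost within a factor logarithmic in the length of that list. Our list has length $2^n$. Line 1 of Algorithm 1 follows the usual worst-case greedy idea of choosing a test for which every outcome is useful [11, 12].

**Evaluating linear scores.** Deshpande, Hellerstein and Kletenik [6] give a 3-approximation for one halfspace, and a logarithmic approximation for ranking all $m$ scores. Ranking can cost far more than finding the winner. Ghuge, Gupta and Nagarajan [9] obtain a factor $O(d^2\log d)$ for evaluating a function of $d$ halfspaces together with a witness. These results concern expected cost under a known product distribution. Megow and Schlöter [16] find a minimum-weight set under unknown independent distributions, with a factor that depends on how balanced those distributions are.

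**Techniques.** We borrow normalization by the remaining gap from Azar and Gamzu [1], and the use of truncated means from stochastic covering [9, 15]. Charging queries to a cheap certificate goes back to Charikar et al. [2]. Our adjustment of $\Delta$ resembles backtracking in noisy search [7]. The main new steps are the product distribution in Lemma 8 and the filtering argument in Lemmas 7 and 10.

**Least favorable priors.** For general Boolean functions, Sanyal [19] separates bounded-error randomized query complexity polynomially from complexity under product distributions. Corollary 3 rules out the zero-error analogue of such a gap for linear rules, up to factors polylogarithmic in $m$, $n$ and $\kappa$.

**Online learning.** Rahbar, Åkerblom and Haghir Chehreghani [17] bound the regret in testing cost by $O(mn\sqrt{k\log k})$. Their analysis assumes an exact oracle for an NP-hard planning problem.

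## 6 CONCLUSION

The worst-case cost of Bayes-optimal diagnosis can be approximated in polynomial time without enumerating hypotheses, and product priors nearly characterize it for randomized policies. We have not optimized the constants, and they are large. We leave open whether a deterministic policy achieves a comparable factor, whether the dependence on $\kappa$ can be removed, and how to treat tables that mix noisy and deterministic entries.

## References

[1] Y. Azar and I. Gamzu. Ranking with submodular valuations. In *SODA*, 2011.

[2] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *JCSS*, 2002.

[3] Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, and A. Krause. Submodular surrogates for value of information. In *AAAI*, 2015.

[4] Y. Chen, J.-M. Renders, M. Haghir Chehreghani, and A. Krause. Efficient online learning for optimizing value of information: Theory and application to interactive troubleshooting. In *UAI*, 2017. arXiv:1703.05452.

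[5] F. Cicalese, E. Laber, and A. Saettler. Decision trees for function evaluation: Simultaneous optimization of worst and expected cost. *Algorithmica*, 2017.

[6] A. Deshpande, L. Hellerstein, and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *SODA*, 2014.

[7] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] R. Ghuge, A. Gupta, and V. Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. In *IPCO*, 2022.

[10] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010.

[11] A. Guillory and J. Bilmes. Interactive submodular set cover. In *ICML*, 2010.

[12] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

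[13] R. A. Howard. Information value theory. *IEEE Trans. Syst. Sci. Cybern.*, 1966.

[14] S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell, and S. Srinivasa. Near optimal Bayesian active learning for decision making. In *AISTATS*, 2014.

[15] H. Jiang, J. Li, D. Liu, and S. Singla. Algorithms and adaptivity gaps for stochastic $k$-TSP. In *ITCS*, 2020.

[16] N. Megow and J. Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. In *IPCO*, 2023.

[17] A. Rahbar, N. Åkerblom, and M. Haghir Chehreghani. Cost-efficient online decision making: A combinatorial multi-armed bandit approach. *TMLR*, 2025.

[18] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

[19] S. Sanyal. Randomized query composition and product distributions. In *STACS*, 2024.

[20] A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, 1977.

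## A IMPLEMENTATION DETAILS

**Proof of Lemma 1.** The function $\ln\mathbb P[Y=y,X=x]$ is affine in $x$, and the coefficient of $x_i$ is $\ln(\theta_{iy}/(1-\theta_{iy}))$. These odds are ratios of integers in $[1,2^b]$. Hence two unequal coefficients differ by at least $4^{-b}/2$ and at most $2b$.

Let $G$ be the product of all denominators in the prior and the CPT. Each $G\cdot\mathbb P[Y=y,X=x]$ is an integer in $[1,G]$, so unequal log-probabilities differ by at least $1/G$. Subtract $y/(2mG)$ from the score of $y$. The optimal diagnosis now leads by at least $1/(2mG)$ at every $x$.

Round all coefficients and constant terms to dyadic rationals, giving equal coefficients equal values, with error at most
$$\min\Big\{\frac{4^{-b}}8,\ \frac1{8mG(n+1)}\Big\}.$$
This takes polynomial time and preserves the winner. Nonzero coefficient differences now lie in $[4^{-b}/4,\,2b+1]$. Clearing denominators completes the proof. ∎

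**Running time.** Once $B>n\max_ic_i$, line 1 of Algorithm 2 performs every test, so there are polynomially many attempts. Each makes at most $N$ calls to Probe. Since $z\le M$, all quantities are rationals of polynomial length. As usual, we allow coins with rational biases.

## B PROOFS OF THE MAIN THEOREMS

### B.1 PROOF OF THEOREM 2

We use the following standard inequalities.

**Lemma 5.** *Let $W_1,\dots,W_s\in[0,1]$ be random variables, and let $\mu_t$ be the conditional mean of $W_t$ given the past. For $a\ge0$, each of the events*
$$\sum_tW_t\le\tfrac12\sum_t\mu_t-a,\qquad \sum_tW_t\ge2\sum_t\mu_t+a$$
*has probability at most $e^{-a}$.*

*Proof.* By convexity, the conditional means of $e^{-W_t}$ and $e^{W_t}$ are at most $e^{-\mu_t/2}$ and $e^{2\mu_t}$. Apply Markov's inequality to the resulting supermartingales. ∎

Until the end of Lemma 11, we consider one attempt with $B\ge2\,\mathrm{OPT}_{prod}$. We let it run without the cost cap and without early stopping.

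**Certificates.** Call $T\subseteq U$ a *certificate* for a consistent hypothesis $x$ if the known outcomes and $x_T$ together determine $f$. Since point masses are product distributions, every $x$ has a certificate of cost at most $B$, even before any test is performed.

If flipping coordinate $i$ changes $f(x)$, that certificate must contain $i$. Therefore tests with $c_i>B$ never affect $f$. We may thus assume that the true hypothesis is $0$ on these tests, as Algorithm 2 does.

For $T\subseteq U$, write
$$r_j(x,T)=r_j-\sum_{i\in T}w_{ji}\mathbf 1[x_i=v_{ji}],\qquad u_j(T)=w_j(U\setminus T).$$
After $x_T$ is revealed, the maximum of $\tilde s_j$ is $r_j(x,T)$ and its minimum is $r_j(x,T)-u_j(T)$.

**Lemma 6.** *Let $T$ be a certificate for $x$, let $k=f(x)$, and let $S\subseteq U\setminus T$. For every decision $j$ and every $\beta\in[0,1]$,*
$$r_j(x,T)-\beta\,w_j(S)\le r_k(x,T)-\beta\,w_k(S).\tag{2}$$
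*If every $i\in S$ has $w_{ji}=0$ or $v_{ji}\ne v_{ki}$, then*
$$r_j(x,T)\le r_k(x,T)-w_k(S).\tag{3}$$

*Proof.* Complete $x_T$ by giving test $i$ the outcome $v_{ki}$ if $i\in S$, and the outcome $1-v_{ji}$ if $i\in U\setminus(T\cup S)$. Since $T$ is a certificate, at this completion
$$r_j(x,T)-w_j(S)\le\tilde s_j\le\tilde s_k\le r_k(x,T)-w_k(S).$$
This proves (2) for $\beta=1$. The choice $S=\emptyset$ gives the case $\beta=0$, and a convex combination gives the rest. Under the additional assumption, $\tilde s_j=r_j(x,T)$ at the completion, which proves (3). ∎

**A low winner forces a large drop.** The next lemma is where the median center is used.

**Lemma 7.** *Consider any call to Probe made by Algorithm 2. Let $T$ be a certificate for any consistent $x$, and let $k=f(x)$. If*
$$r_k(x,T)-u_k(T)/6\le\lambda,\tag{4}$$
*then $\sum_{i\in T}\delta(i,x_i)\ge1/5$.*

*Proof.* A target $l$ with $r_l(x,T)\le\lambda$ satisfies $\sum_{i\in T}\rho_{li}\mathbf 1[x_i=v_{li}]\ge1$. It suffices to show that such targets have $p$-mass at least $1/5$.

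First consider filtering. For each target $l$, let $S_l$ consist of the tests $i\in U\setminus T$ with $w_{li}=0$ or $v_{li}\ne v_{ki}$. For a fixed $i\in U\setminus T$, the targets with $i\notin S_l$ have coefficients strictly on one side of the median. There are at most $|A|/2$ of them, while there are at least $3|A|/4$ targets. Hence
$$\mathbb E_{l\sim p}[w_k(S_l)]\ge u_k(T)/3.$$
Since $w_k(S_l)\le u_k(T)$, at least a fifth of the targets have $w_k(S_l)\ge u_k(T)/6$. For these targets, (3) and (4) give $r_l(x,T)\le\lambda$.

Now consider confirmation of a candidate $k'$, so that $\tilde s_{k'}\equiv\lambda$. If $k\ne k'$, then $\tilde s_k>\lambda$ at every completion of $x_T$. Thus $r_k(x,T)-u_k(T)>\lambda$, contradicting (4). So $k=k'$, and (2) gives $r_l(x,T)\le\lambda$ for every $l$. ∎

**A useful test or an exposed decision always exists.**

**Lemma 8.** *In every call to Probe, the condition of line 1 holds or some decision is exposed.*

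*Proof.* Suppose neither is true. Each $i\in U$ then has a *default* outcome with drop at most $c_i/(40B)$.

Define a product distribution $Q$ as follows. Known tests keep their outcomes. For $i\in U$, the non-default outcome $v$ has probability
$$q(i,v)=\frac{c_i}{40B\,\delta^+(i,v)}.$$
This expression is at most $1/40$ for either value of $v$. Therefore, for $X\sim Q$,
$$\mathbb P[X_i=v]\ge q(i,v)\ \text{ for both }v,\qquad \mathbb E[\delta(i,X_i)]\le\frac{c_i}{20B}.\tag{5}$$

Run an optimal policy for $Q$, stopping it before its cost exceeds $B$. Let $T$ be the set of tests in $U$ that it performs. Since $\mathrm{OPT}_{prod}\le B/2$, the set $T$ is a certificate with probability at least $1/2$.

The event $i\in T$ is independent of $X_i$. By (5), the expected total drop on $T$ is at most $1/20$, so
$$\mathbb P\Big[\sum_{i\in T}\delta(i,X_i)\ge\tfrac15\Big]\le\tfrac14.\tag{6}$$

Call $j$ *diffuse* if $g_j>0$ and the last inequality in (1) fails. For such $j$, (5) shows that $\sum_{i\in U}\rho_{ji}\mathbf 1[X_i=v_{ji}]$ has mean at least $\Lambda/40$. By Lemma 5, it exceeds $6$ with probability at least $1-1/(8m)$. Hence, with probability at least $3/8$, the set $T$ is a certificate and
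$$\sum_{i\in U}w_{ji}\mathbf 1[X_i=v_{ji}]\ge6g_j\quad\text{for every diffuse }j.\tag{7}$$

On this event, we claim that $k=f(X)$ satisfies (4). Since $k$ is not exposed, there are three cases.

- If $g_k\le0$, then (4) is immediate.
- If $w_k(U\setminus F_k)>6g_k$, then $c(T)\le B$ gives $u_k(T)\ge w_k(U\setminus F_k)>6g_k$, which implies (4).
- If $k$ is diffuse, then (7) gives $\big(r_k-r_k(X,T)\big)+u_k(T)\ge6g_k$, which again implies (4).

By Lemma 7, the total drop is at least $1/5$ with probability at least $3/8$. This contradicts (6). ∎

**Progress on the true hypothesis.** From now on, fix the true hypothesis $x$ and put $J=f(x)$. All probabilities are over the policy's coins.

Given a set $T\subseteq U$ determined before a call to Probe, define the *progress* of the call by
$$Z=\delta(i,x_i)+\frac{c_i}{B}\mathbf 1[i\in T]$$
if test $i$ is performed, and by $Z=0$ if no test is performed. Note that $Z\in[0,2]$.

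**Lemma 9.** *If every exposed decision $j$ satisfies $r_j(x,T)\le\lambda+g_j/2$, then $\mathbb E[Z\mid\text{past}]\ge\mu$.*

*Proof.* If line 1 applies, the expected drop is at least $1/(40n)\ge\mu$. Otherwise, by Lemma 8, line 2 uses an exposed decision $j$.

Let $T_j=\{i\in T:x_i=v_{ji}\}$. The assumption says that $w_j(T_j)\ge g_j/2$, so $\sum_{i\in T_j}\rho_{ji}\ge1/2$. Performing $i\in T_j$ gives $Z=\delta^+(i,v_{ji})$. Therefore
$$\mathbb E[Z\mid\text{past}]\ge\sum_{i\in T_j}\frac{\rho_{ji}}{n\Lambda}\ge\mu.\qquad∎$$

**Lemma 10.** *A stage that starts with $J\in A$ deletes $J$ with probability at most $e^{-L}$.*

*Proof.* We bound the number of steps in which $J\in A^-$.

*Step 1: a witness.* For the analysis only, we maintain a certificate $T\subseteq U$ for $x$. Initially $c(T)\le B$, and a test leaves $T$ when it is performed. Before each step, as long as some $F\subseteq U\setminus T$ has
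$$c(F)\le2B\quad\text{and}\quad w_J(F)>u_J(T)/2,$$
we add $F$ to $T$.

Each addition at least halves $u_J(T)$. This quantity never increases and lies in $\{0\}\cup[1,n\kappa]$, so there are at most $\log_2(n\kappa)+1$ additions. The tests that ever belong to $T$ thus have total cost at most $2LB$.

After these additions, define
$$r^*=r_J(x,T),\qquad u=u_J(T),\qquad \varphi=r^*-u,\qquad D=\bar r-\varphi.$$
The number $\varphi$ is the minimum of $\tilde s_J$ over a shrinking subcube, so it never decreases. Ceilings never increase, so neither do $\bar r$ and $D$. For every decision $l$, we have $r_l\le\tilde s_l(x)+n\kappa\le\tilde s_J(x)+n\kappa$, and hence
$$r_l-\varphi\le2n\kappa.\tag{8}$$

Call a step *active* if $D\ge0$. The active steps form an initial segment of the stage. They include every step with $J\in A^-$, because then $\bar r\ge r_J\ge r^*\ge\varphi$. In an active step, put
$$z^*=\log_2(1+D/24).$$
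This number is nonincreasing and lies in $[0,L]$, by (8).

*Step 2: the drops in active steps with $z\ge z^*-2$ sum to at most $520L$.* For $l\in A$, let $G_l=r_l-\varphi$. Put $\psi_l=\ln(2+G_l)$ if $G_l\ge0$, and $\psi_l=0$ otherwise. Each $\psi_l$ is nonincreasing and lies in $[0,L]$.

In a step of the stated kind, $\Delta+1\ge2^{z-1}\ge2^{z^*-3}$, so $D\le192(\Delta+1)$. A target $l$ has $r_l>\bar r$ and $g_l=r_l-\bar r+\Delta$. Therefore
$$0<G_l=r_l-\bar r+D\le192(g_l+1),\qquad 2+G_l\le388\max\{g_l,1\}.$$

Suppose the step observes the bad outcome of $l$ on a test $i$ with $w_{li}>0$, so that $w_{li}\ge1$. If $w_{li}\le G_l$, then $\psi_l$ falls by at least $w_{li}/(2+G_l)\ge\rho_{li}/388$. Otherwise $\psi_l$ falls to $0$, a decrease of at least $\ln2$.

There are at least $3|A|/4$ targets. The observed drop $H$ is thus at most $520$ times the decrease of $|A|^{-1}\sum_{l\in A}\psi_l$. Summing over steps proves the claim.

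*Step 3: the distance $\Delta$ is rarely too large.* Let $N_1$ count the active steps with $z>z^*$. Consider $P=\max\{0,z-z^*+1\}$, which is initially at most $1$. Decreases of $z^*$ raise $P$ by at most $L$ in total. An update of $z$ has the following effect.

- If $z<z^*-2$, then $P$ remains $0$.
- If $z^*-2\le z\le z^*$, then $P$ rises by at most $H$.
- If $z>z^*$, then $P$ changes by exactly $H-\nu$.

By Step 2, just after the last active update of $z$ we have $\nu N_1+P\le522L$. In particular, $z\le523L$ at that moment. Summing the updates of $z$ gives
$$N_1\le\frac{522L}{\nu},\qquad \sum_{\text{active}}H\le\nu M+523L.$$
Measure progress with respect to the witness $T$. By Step 1,
$$\sum_{\text{active}}Z\le\nu M+525L.\tag{9}$$

*Step 4: the remaining steps with $J\in A^-$ make progress.* Let $N_2$ count the steps with $J\in A^-$ and $z\le z^*$. In such a step $\bar r\ge r^*$, and
$$\Delta\le\frac D{24}=\frac{\bar r-r^*+u}{24}\le\bar r-r^*+\frac u{24}.$$
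Hence $\lambda=\bar r-\Delta\ge r^*-u/24$.

Let $j$ be exposed, and put $S=U\setminus(T\cup F_j)$. Since $c(F_j)\le2B$ and no further addition to $T$ is possible, $w_J(S)\ge u/2$. By (1), $w_j(S)\le6g_j$. Applying (2) with $\beta=1/12$ gives
$$r_j(x,T)\le r^*-\frac u{24}+\frac{g_j}2\le\lambda+\frac{g_j}2.$$
By Lemma 9, each of these $N_2$ steps has conditional expected progress at least $\mu$.

*Step 5: conclusion.* Apply Lemma 5 with $W=Z/2$ in active steps and $W=0$ in the others. With probability at least $1-e^{-L}$,
$$\mu N_2\le2\sum_{\text{active}}Z+4L\le2\nu M+1054L,$$
where the second inequality is (9). On this event, the number of steps with $J\in A^-$ is at most
$$N_1+N_2\le\frac M{50}+\frac{53254\,L}{\mu}<\frac M{14}.$$
So $J$ is not deleted. ∎

**Lemma 11.** *If $J$ survives filtering, then with probability at least $1-e^{-L}$ the known outcomes determine $f$ after the confirmation of $J$.*

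*Proof.* Take a certificate $T$ for $x$ of cost at most $B$, and remove tests from it as they are performed. Here $\tilde s_J\equiv\lambda$, so (2) gives $r_j(x,T)\le\lambda$ for every $j$. By Lemma 9, every call has conditional expected progress at least $\mu$.

Let $\Psi=\sum_{l:g_l>0}(g_l+1)$. Initially $\Psi\le m(n\kappa+1)$, and $\Psi>1$ as long as some gap is positive.

Suppose a bad outcome of weight $w\ge1$ is observed for a target $l$. If $w\ge g_l$, the entire term $g_l+1$ disappears. Otherwise that term falls by $w\ge\frac12(g_l+1)w/g_l$, since $g_l>w\ge1$. Thus a call that changes $\Psi$ to $\Psi'$ has drop at most $2(\Psi-\Psi')/\Psi$.

Except possibly in the last call, this is at most $2\ln(\Psi/\Psi')$ with $\Psi'>1$. The total drop is therefore at most $2L+1$, and the total progress is at most $2L+2$.

By Lemma 5, with probability at least $1-e^{-L}$ the number of calls is at most $(8L+4)/\mu<M$. The loop then ends with no positive gap. Since ceilings are distinct, $J$ wins at every consistent hypothesis. ∎

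**Proof of Theorem 2.** Feasibility follows from the stopping rule, and the running time is bounded in Appendix A.

Consider an attempt with $B\ge2\,\mathrm{OPT}_{prod}$, conditioned on any earlier history. Line 1 costs at most $B$. Each call to Probe costs at most $B$ and has conditional expected cost at most $B/n$. By Lemma 5, the cap $KB$ is exceeded with probability at most $e^{-L}$. Together with Lemmas 10 and 11, this shows that the attempt fails to determine $f$ with probability at most
$$(\lceil14\ln m\rceil+2)\,e^{-L}\le\eta.$$

Let $B_0$ be the first budget that is at least $2\,\mathrm{OPT}_{prod}$. Since $f$ is not constant, $\mathrm{OPT}_{prod}\ge c_{\min}$, and so $B_0\le4\,\mathrm{OPT}_{prod}$.

The attempts up to and including $B_0$ cost at most $2KB_0$, and they suffice with probability at least $1-\eta$. The $t$-th later attempt is reached with probability at most $\eta^t$. The expected cost is therefore at most
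$$2KB_0+\sum_{t\ge1}(2\eta)^tKB_0\le3KB_0.$$
Both bounds hold with $\alpha=12K$. The statement for diagnosis follows from Lemma 1. ∎

### B.2 PROOF OF THEOREM 4

Given the history before session $\ell$, the tables $\theta^\ell$ and $\theta^*$ have the same distribution. Theorem 2 holds for every hypothesis, so the expected cost of the session is at most
$$\alpha\,\mathbb E[\mathrm{OPT}_{wc}(\theta^\ell)]=\tau.$$

Let $V(\theta,\theta')$ be the accuracy of the policy built for $\theta$ when outcomes follow $\theta'$. Feasibility gives $V(\theta,\theta)=V(\theta)$. The expected regret of session $\ell$ is therefore
$$\mathbb E\big[V(\theta^\ell,\theta^\ell)-V(\theta^\ell,\theta^*)\big].$$
Couple the two runs using the same root-cause, the same coins, and maximally coupled outcomes. A union bound over the first disagreement shows that this regret is at most
$$\mathbb E\sum_{i\in T_\ell}|\theta^\ell_{iy_\ell}-\theta^*_{iy_\ell}|,$$
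where $T_\ell$ is the set of tests performed in the real session. This coupling bound also holds conditionally on the history and the two tables.

Let $N_{iy}$ count the earlier observations of test $i$ under root-cause $y$, and let $\hat\theta_{iy}$ be their mean. Put $\Gamma=\ln(2mnk)$. Let $\Theta_\ell$ be the set of tables satisfying
$$|\theta_{iy}-\hat\theta_{iy}|\le\sqrt{\Gamma/N_{iy}}\qquad\text{whenever }N_{iy}\ge1.$$
Given $\theta^*$, successive observations for a pair $(i,y)$ are independent Bernoulli variables. Hoeffding's inequality and a union bound over $i$, $y$ and the count give
$$\mathbb P[\theta^*\notin\Theta_\ell]\le2mnk\,e^{-2\Gamma}\le\frac1{2k}.$$
The same bound holds for $\theta^\ell$. Sessions in which either table lies outside $\Theta_\ell$ thus contribute at most $1$ to the expected regret.

In every other session,
$$|\theta^\ell_{iy}-\theta^*_{iy}|\le2\sqrt{\Gamma/\max\{1,N_{iy}\}}.$$
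Let $\bar N_{iy}$ be the final counts. Summing over all performed tests gives at most
$$6\sqrt\Gamma\sum_{i,y}\sqrt{\bar N_{iy}}\le6\Big(\Gamma mn\sum_{i,y}\bar N_{iy}\Big)^{1/2}.$$
Since $c_{\min}\ge1$, we have $\mathbb E\sum_{i,y}\bar N_{iy}\le k\tau$. Jensen's inequality completes the proof. ∎

## C ADDITIONAL RESULTS

### C.1 A LOGARITHMIC GAP FOR PRODUCT PRIORS

**Proposition 12.** *There are linear rules with $m+1$ decisions, unit costs and $\kappa=1$ for which $\mathrm{OPT}_{rand}=\Omega(\log m)\,\mathrm{OPT}_{prod}$.*

*Proof.* Take $m$ blocks of $m$ tests each. Let decision $0$ have score $0$, and for $j\in[m]$ let
$$s_j(x)=m+1-j-(m+1)\cdot\#\{\text{zeros in block }j\}.$$
Then $f$ returns the first block consisting entirely of ones, or $0$ if there is none.

Place exactly one zero in each block, independently and uniformly. A feasible policy must find all these zeros, so $\mathrm{OPT}_{rand}\ge m^2/2$.

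Now fix a product distribution, and let $q_j$ be the probability that block $j$ consists of ones. Visit the blocks in order. Read each in increasing order of $\mathbb P[X_i=1]$ until a zero appears, and stop if none does.

The first $t$ outcomes of block $j$ are all ones with probability at most $q_j^{t/m}$. A block with $q_j\le m^{-1/2}$ therefore has expected cost at most $1+2m/\ln m$. Each visit to any other block ends the run with probability greater than $m^{-1/2}$, so at most $\sqrt m$ such visits are expected. Hence
$$\mathrm{OPT}_{prod}\le m+\frac{2m^2}{\ln m}+m^{3/2}.\qquad∎$$

### C.2 THE GIVE-UP UTILITY

The experiments in [4] give utility $1$ to a correct diagnosis, $-19$ to an incorrect one, and $0$ to giving up. A diagnosis is then better than giving up exactly when its posterior exceeds $0.95$.

**Proposition 13.** *For this utility and five root-causes, no feasible polynomial-time randomized policy is within any finite factor of $\mathrm{OPT}_{wc}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

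*Proof.* We reduce from the NP-complete problem Subset Product [8]. Given integers $e_1,\dots,e_n,t\ge2$, it asks whether $R(x)=\prod_ie_i^{x_i}/t$ equals $1$ for some $x\in\{0,1\}^n$.

Set
$$\theta_{i1}=\frac12,\qquad\theta_{i2}=\theta_{i3}=\frac{e_i}{1+e_i},\qquad\theta_{i4}=\theta_{i5}=\frac1{1+e_i}.$$
Choose the rational prior for which the five joint probabilities at $x$ are proportional to
$$\big(\omega,\ R(x),\ R(x),\ 1/R(x),\ 1/R(x)\big),\qquad \omega=38\Big(2+\frac1{4t^2}\Big).$$
Root-causes $2$ to $5$ never have posterior above $1/2$. Root-cause $1$ has posterior above $0.95$ exactly when $(R-1)^2/R<1/(4t^2)$. Since $tR$ is a positive integer, $R\ne1$ implies
$$\frac{(R-1)^2}{R}\ge\frac1{t(t+1)}>\frac1{4t^2}.$$

The optimal decision is therefore root-cause $1$ when $R(x)=1$, and giving up otherwise. In particular, it is giving up at $x=0$. On a no-instance, $\mathrm{OPT}_{wc}=0$, so a policy with a finite factor performs no test. On a yes-instance, every feasible policy performs one. The policy's first action thus decides Subset Product. ∎
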